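# Quadratic convex reformulation with tightness guarantees for quadratic programming with linear on–off constraints

Claude

*Autonomous unpublished manuscript*

*Keywords:* Integer programming; Quadratic convex reformulation; On–off constraint; Mixed integer quadratic programming; Random sampling

## Abstract

An on–off constraint is a linear constraint that can be relaxed by paying a fixed charge. For strictly convex quadratic programs with $m$ such constraints, Wu, Li and Jiang gave a convex mixed-integer quadratic programming (MIQP) reformulation that is at least as tight as the perspective reformulation. Its bound can nevertheless be an arbitrarily small fraction of the optimal value. Let $r$ be the rank of the on–off constraint matrix. For every $\rho>1$ we obtain an exact convex MIQP reformulation, made of at most $\lceil\rho(m+1)^2(\rho/(\rho-1))^r\rceil$ copies of theirs, whose bound is never weaker. If the charges are nonnegative, the binary variables occur in no other constraint, and the quadratic is normalized to have minimum zero, the new bound is at least $1/\rho$ times the optimal value. Related guarantees hold for a chance constraint and for arbitrary linear side constraints. The construction is randomized, with a failure probability that can be made exponentially small. For $\rho=r+1$ and $\rho=O(1+r/\log m)$ we also give error-free constructions, running in polynomial and expected polynomial time respectively. When one binary variable may switch two inequalities, the base $\rho/(\rho-1)$ cannot be lowered within our class of reformulations.

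## 1. Introduction

We consider the mixed-integer quadratic programming (MIQP) problem

$$
\begin{aligned}
(\mathrm P)\quad \min_{x,y}\ & f(x)+h^Ty,\qquad f(x)\triangleq x^TQx+c^Tx,\\
\text{s.t.}\ & A_ix\ge a_i-b_iy_i,\quad i=1,\dots,m, &&(1)\\
& Bx+Dy\le d, &&(2)\\
& x\in X\subset\mathbb R^n,\quad y\in\{0,1\}^m, &&(3)
\end{aligned}
$$

where $Q$ is positive definite, $b_i\ge0$, and the data are rational. The constraint $A_ix\ge a_i$ is enforced when $y_i=0$ and relaxed at the charge $h_i$ when $y_i=1$. We allow $A_i$ to have several rows. This fits the usual single-row format after copying $y_i$ and tying the copies in (2).

The polytope $X$ collects the constraints without $y$, including the implied constraints $A_ix\ge a_i-b_i$. Boundedness is no restriction: for each $y$ the optimal $x$ has polynomial encoding length, so a box can be added. We assume that (P) is feasible. Let $A$ be the matrix obtained by stacking the $A_i$, and let $r=\operatorname{rank}A\ge1$.

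Two special cases are of particular interest. A *fixed-charge instance* has $h\ge0$ and no constraint (2); an example is the support vector machine with 0–1 loss. A *chance-constrained instance* $(\mathrm P_\alpha)$ has $h=0$, and (2) is a single inequality $p^Ty\le\alpha$ with $p\ge0$.

The continuous relaxation of (P) is usually weak. Zheng, Sun, Li, and Cui (2012) strengthened it by a perspective reformulation with conic constraints. Wu, Li, and Jiang (2019) then found a quadratic convex reformulation (QCR) with linear constraints only, and proved that its bound is at least the perspective bound. Their theorem compares two relaxations, and both can be arbitrarily far from the optimal value.

Our aim is a convex MIQP reformulation that retains their bound and has a guaranteed quality. For every $\rho>1$ we construct one from at most

$$
\left\lceil \rho\,(m+1)^2\Big(\frac{\rho}{\rho-1}\Big)^{r}\right\rceil
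$$

copies of their formulation. Theorem 1 shows that its bound is at least theirs on every instance, and gives the following guarantees.

- For a fixed-charge instance with $\min_Xf=0$, the bound is at least $\mathrm v(\mathrm P)/\rho$.
- For a chance-constrained instance with risk level $\alpha$, it is at least the true optimal value at risk level $\rho\alpha$.
- For an arbitrary instance and any chosen multiplier of (2), it is at least the Lagrangian bound that keeps $y$ binary, with the positive charges divided by $\rho$.

The factor $\rho$ and the number of copies do not depend on $Q$, $b$ or the diameter of $X$. The general construction is randomized and has a small failure probability. We also give error-free constructions for $\rho=r+1$ and $\rho=O(1+r/\log m)$. Theorem 2 shows that reformulations of our type can require $\frac12(\rho/(\rho-1))^r$ copies when each $A_i$ has two rows. For single rows we prove this with about half the exponent.

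Recent work strengthens such problems through convex hulls. Cepeda, Gómez, and Han (2024) describe the hull for one on–off inequality and derive a semidefinite programming (SDP) relaxation. For indicators that set variables to zero, Han, Gómez, and Atamtürk (2023) treat two indicators, and Choi, Fattahi, Gómez, Han, and Lozano (2026) obtain compact hulls for low-rank and tree-structured Hessians. We show that hulls of any fixed number of on–off constraints leave the worst-case ratio unbounded.

Guarantees that depend only on the dimension are known for a different task, that of finding a point violating few linear constraints. Amaldi and Kann (1998) give the factor $n+1$. Random sampling gains a logarithmic factor; see Berman and Karpinski (2002) for equations, and Kearns and Li (1993) for the same idea in learning. Aronov and Har-Peled (2008) obtain the factor $1+\epsilon$ in time roughly $m(\epsilon^{-2}\log m)^{n+1}$ for fixed $n$. Sampling also yields lower bounds for chance-constrained programs (Luedtke & Ahmed, 2008).

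The simplest sampling argument requires the whole sample to avoid the relaxed constraints, and needs about $\exp(r/(\rho-1))$ trials. Our main new tool, Proposition 2, replaces this by $(1+1/(\rho-1))^r$, up to a polynomial factor.

Section 2 recalls the earlier reformulations. Section 3 covers the feasible set by few small subsystems, and Section 4 turns such a cover into an MIQP. Section 5 proves the guarantees. Section 6 gives worst-case instances, and Section 7 concludes.

*Notation:* We write $\mathrm v(\cdot)$ for an optimal value, a bar for a continuous relaxation, and $e$ for the all-one vector. Put $[m]=\{1,\dots,m\}$ and $\gamma=1-1/\rho$. For $V\subseteq[m]$, let $\mathbf 1_V$ be its indicator vector and $p(V)=\sum_{i\in V}p_i$. The set of indices $i$ for which $A_ix\ge a_i$ fails is $V(x)$.

## 2. Related reformulations

QCR changes the objective at fractional points so as to tighten the relaxation while keeping it convex (Hammer & Rubin, 1970; Billionnet, Elloumi, & Plateau, 2009). The version of Wu et al. (2019) for (P) includes that of Hsia, Wu, and Li (2014), and can be written as follows.

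Index the rows of $A$ by $k$. Row $k$ belongs to constraint $i(k)$, has slack $s_k=s_k(x)=(Ax-a)_k$, and has coefficient $b^k$ in (1). Define the polytope

$$
\Pi=\{(x,y,z): x\in X,\ (2),\ 0\le y\le e,\ \max\{0,s_k\}\le z_k\le s_k+b^ky_{i(k)}\ \ \forall k\}.
$$

After factoring their equation (38), their objective reads

$$
F=f(x)+h^Ty+\sum_k\Big[u_kz_k(z_k-s_k)+v_ky_{i(k)}(y_{i(k)}-1)+w_k(z_k-s_k)(1-y_{i(k)})\Big].\tag{4}
$$

Call $F$ *admissible* if $u\ge0$ and $F$ is convex on the whole space. The original objective $F^0=f(x)+h^Ty$ is admissible.

At a point of $\Pi$ with binary $y$, the first term in the bracket is nonnegative and the other two vanish. Every admissible $F$ therefore has the following exactness property.

**(E)** If $(x,y,z)\in\Pi$ and $y$ is binary, then $(x,y)$ is feasible for (P) and $F\ge F^0$ at this point. Every feasible $(x,y)$ extends, through $z_k=\max\{0,s_k\}$, to a point of $\Pi$ at which $F=F^0$.

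Wu et al. (2019) maximize $\min_\Pi F$ over admissible $F$ by an SDP. Their main result (Proposition 7 and Corollary 2) is that the resulting bound is at least that of Zheng et al. (2012).

## 3. Reduction to small subsystems

In this section we fix a rational strictly convex quadratic $g$ and rational weights $p\in\mathbb R^m_+$. A set $R\subseteq[m]$ is *consistent* if some $x\in X$ satisfies $A_ix\ge a_i$ for all $i\in R$. In that case $x_R$ denotes the minimizer of $g$ over these points.

**Definition 1.** A *piece* is a pair $(S,\ell)$ with $S\subseteq[m]$ and $\ell\ge0$. It *covers* a set $V$ if $S\cap V=\emptyset$ and $\ell\le p(V)$. A list of pieces is a *cover* if, for every feasible $(x,y)$ of (P), some piece covers $\{i:y_i=1\}$. It is a *$\rho$-cover* if, in addition, every piece has $S$ consistent and

$$
p(V(x_S))\le\rho\,\ell.\tag{5}
$$

For feasible $(x,y)$, the complement of $\{i:y_i=1\}$ is consistent. It thus suffices to cover every $V$ with consistent complement.

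**Example 1.** Consider

$$
\min\{x^2+100y_1+100y_2:\ x\ge1-10y_1,\ -x\ge1-10y_2,\ y\in\{0,1\}^2\},
$$

whose optimal value is 101. For $g=f$ and $p=h$, the pieces $(\{1\},100)$, $(\{2\},100)$ and $(\emptyset,200)$ form a cover that satisfies (5) even with $\rho=1$.

We first remove degeneracy by the standard perturbation. The resulting structure is familiar from LP-type problems (Matoušek, 1995; Gärtner & Welzl, 2001).

**Proposition 1.** *One can assign to every consistent $R$ a subset $\operatorname{bas}(R)$, called a basis, and to every basis $S$ a set $\Gamma(S)\subseteq[m]\setminus S$, both computable in polynomial time, such that:*

*(a) $|S|\le r$ and $V(x_S)\subseteq\Gamma(S)$;*

*(b) a set $R\subseteq[m]$ is consistent and has basis $S$ if and only if $S\subseteq R$ and $R\cap\Gamma(S)=\emptyset$.*

**Proof.** Number all inequalities of $X$ and of the systems $A_ix\ge a_i$, and relax the $j$th by $\varepsilon^j$. Consider two families of polynomials in $\varepsilon$.

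- A minimal linearly dependent set of normals gives a combination of slacks that does not depend on $x$. This is a nonzero polynomial, because the powers $\varepsilon^j$ are distinct.
- For a set $J$ of inequalities with independent normals, let $x^J(\varepsilon)$ minimize $g$ subject to equality in $J$. Its multipliers and all slacks at $x^J(\varepsilon)$ are polynomials.

By Cramer's rule, the coefficients have polynomial encoding length. Cauchy's root bound gives an $\varepsilon_0>0$ of polynomial encoding length such that no nonzero polynomial in these families has a root in $(0,\varepsilon_0]$. Use the perturbation $\varepsilon_0$. By the first family, the active normals at any point are independent.

Suppose that the perturbed system of $X$ and $R$ is feasible. Its minimizer $\tilde x_R$ has a unique multiplier vector. If $J$ is the support of that vector, then $\tilde x_R=x^J(\varepsilon_0)$. Multipliers and slacks keep their signs on $(0,\varepsilon_0]$, so $x^J(0)$ satisfies the KKT conditions of the unperturbed problem. Hence $R$ is consistent and $x_R=x^J(0)$. Also, a slack that is negative at $\varepsilon=0$ is negative at $\varepsilon_0$. Conversely, a consistent $R$ clearly has a feasible perturbed system.

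Let $S=\operatorname{bas}(R)$ consist of the constraints in $R$ that own an inequality of $J$. Independence gives $|S|\le r$, and the KKT conditions give $\tilde x_S=\tilde x_R$. Let $\Gamma(S)$ be the set of constraints whose perturbed form is violated by $\tilde x_S$. Then (a) holds.

If $S\subseteq R'$ and $R'\cap\Gamma(S)=\emptyset$, the same point and multipliers satisfy the perturbed KKT conditions for $R'$. So $R'$ is consistent with basis $S$. Conversely, $\operatorname{bas}(R')=S$ implies $\tilde x_{R'}=\tilde x_S$, and hence $R'\cap\Gamma(S)=\emptyset$. This proves (b).

Finally, convex quadratic programs are solvable exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). □

Listing $(S,p(\Gamma(S)))$ for all bases gives a cover with $\rho=1$, but there can be on the order of $m^r$ bases. We replace $m$ by $\rho/(\rho-1)$ in this power by sampling.

**Trial.** Let $U=\{i:p_i>0\}$. Order $U$ by drawing without replacement, with probabilities proportional to $p_i$. Choose $j$ uniformly from $\{0,\dots,m\}$, and let $R$ consist of the first $\min\{j,|U|\}$ elements. If $R$ is consistent, output the piece $(S,\,p(\Gamma(S))/\rho)$ with $S=\operatorname{bas}(R)$.

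Every output satisfies (5) by Proposition 1(a).

**Proposition 2.** *Let $\rho>1$, and let $V$ have a consistent complement. One trial outputs a piece covering $V$ with probability at least $\gamma^r/(\rho(m+1))$.*

**Proof.** Put $L=p(V)$ and $U'=U\setminus V$. If $L=0$, then $U'=U$, and the choice $j=m$ outputs $(\operatorname{bas}(U),0)$, which covers $V$. Assume now that $L>0$.

*Step 1: an identity over bases.* Let $\mathcal B=\{\operatorname{bas}(R):R\subseteq U'\}$. Form a random subset of $U'$ by omitting each $i$ independently with probability $t_i$. This subset has exactly one basis, so Proposition 1(b) gives

$$
\sum_{S\in\mathcal B}\ \prod_{i\in S}(1-t_i)\prod_{i\in\Gamma(S)\cap U'}t_i=1.\tag{6}
$$

Since this holds on $[0,1]^{U'}$, it is an identity of multilinear polynomials. Put

$$
T=(\rho-1)L,\qquad \varphi(s)=\max\{0,1-s/T\}^r,\qquad \sigma_S=p(\Gamma(S)\cap U').
$$

Apply to (6) the linear map that sends $\prod_{i\in J}t_i$ to $\varphi(p(J))$. We obtain

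$$
\sum_{S\in\mathcal B}I_S=1,\qquad I_S\triangleq\sum_{J\subseteq S}(-1)^{|J|}\varphi(\sigma_S+p(J)).\tag{7}
$$

Fix $S$, and let $k=|S|\le r$ and $C_S=\prod_{i\in S}[0,p_i]$. For $\tau\in C_S$, write $|\tau|$ for the sum of its coordinates. If $k=0$, regard $C_S$ as a point of unit mass with $|\tau|=0$. Since $\varphi^{(r-1)}$ is Lipschitz, the $k$-fold difference $I_S$ is the integral of $(-1)^k\varphi^{(k)}(\sigma_S+|\tau|)$ over $C_S$. That is,

$$
I_S=k!\binom rkT^{-r}\int_{\{\tau\in C_S:\ \sigma_S+|\tau|<T\}}(T-\sigma_S-|\tau|)^{r-k}\,d\tau.\tag{8}
$$

In particular, $I_S=0$ unless $\sigma_S<T$. Call $S\in\mathcal B$ *good* if $\sigma_S<T$. A good basis is disjoint from $V$ and satisfies $p(\Gamma(S))\le\sigma_S+L<\rho L$. Its piece therefore covers $V$.

*Step 2: the probability of a basis.* The random order can be generated by sorting independent exponential variables with rates $p_i$. Let $\pi_S$ be the probability that all of $S$ precedes all of $\Gamma(S)\cap U$. The first arrival in the latter set is exponential with rate at most $\nu\triangleq\sigma_S+L$, and is infinite if the set is empty. Using $1-\exp(-p_it)=\int_0^{p_i}t\exp(-\tau_it)\,d\tau_i$, we get

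$$
\pi_S\ge\int_0^\infty\nu\exp(-\nu t)\prod_{i\in S}\big(1-\exp(-p_it)\big)\,dt
=k!\int_{C_S}\frac{\nu}{(\nu+|\tau|)^{k+1}}\,d\tau.\tag{9}
$$

*Step 3: comparison.* On the domain of (8), the numbers $T-\sigma_S-|\tau|$ and $\nu+|\tau|$ are positive and add up to $\rho L$. By the binomial theorem,

$$
\binom rk(T-\sigma_S-|\tau|)^{r-k}(\nu+|\tau|)^k\le(\rho L)^r=\gamma^{-r}T^r.
$$

Also $\nu+|\tau|\le\rho L\le\rho\nu$. Comparing the integrands in (8) and (9) gives $I_S\le\rho\gamma^{-r}\pi_S$. By (7),

$$
\sum_{S\text{ good}}\pi_S\ge\gamma^r/\rho.
$$

If $S$ precedes $\Gamma(S)\cap U$, the shortest initial segment containing $S$ has basis $S$, by Proposition 1(b). The trial selects this segment with probability at least $1/(m+1)$. Different bases are disjoint outcomes of the trial, so summing over the good bases proves the claim. □

**Corollary 1.** *For $0<\delta<1$, the outputs of $\lceil\rho(m+1)(m+\ln(1/\delta))\gamma^{-r}\rceil$ independent trials form a $\rho$-cover with probability at least $1-\delta$. In particular, there is a $\rho$-cover with at most $\lceil\rho(m+1)^2\gamma^{-r}\rceil$ pieces.*

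**Proof.** A given $V$ with consistent complement stays uncovered with probability at most $\delta\exp(-m)$, and there are at most $2^m$ such sets. For the last statement take $\ln(1/\delta)=1$. □

We do not know how to verify efficiently that the sampled list is a cover. For larger $\rho$, the next proposition avoids this difficulty. Part (a) uses the local-ratio method of Bar-Yehuda and Even (1985), and part (b) uses the comparison of sampling rates of Clarkson and Shor (1989).

**Proposition 3.** *(a) An $(r+1)$-cover with at most $m+1$ pieces can be found in deterministic polynomial time.*

*(b) For every even integer $t\ge3\log_2(2m)$, a $(25+12r/t)$-cover with at most $4m^32^t$ pieces can be found, without error, in expected time polynomial in $2^t$ and the input size.*

**Proof.** (a) Start with residual weights $p$ and $\ell_1=0$. At step $j$, let $R_j$ be the set of indices with positive residual weight.

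- If $R_j$ is consistent, put $S_j=\operatorname{bas}(R_j)$ and record the piece $(S_j,\ell_j)$.
- Otherwise, let $S_j$ be a minimal inconsistent subset of $R_j$. Helly's theorem in the range of $A$ gives $|S_j|\le r+1$.

Stop if $S_j=\emptyset$. Otherwise subtract the least residual weight $\delta_j$ in $S_j$ from every member of $S_j$, and put $\ell_{j+1}=\ell_j+\delta_j$. The sets $R_j$ shrink strictly, so there are at most $m+1$ steps.

For a recorded piece, $\Gamma(S_j)$ is disjoint from $R_j$. Its weight is thus at most the total weight subtracted so far, which is at most $(r+1)\ell_j$. This gives (5).

Given $V$ with consistent complement, take the first $j$ with $S_j\cap V=\emptyset$. Then $S_j$ is consistent, so its piece was recorded. Each earlier step $l$ subtracted at least $\delta_l$ from $V$, so $\ell_j\le p(V)$.

(b) If $U$ is consistent, record $(\operatorname{bas}(U),0)$. This piece satisfies (5) and handles all $V$ with $p(V)=0$.

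Let $\Theta=\{2^jp_i:i\in U,\ j\in\mathbb Z,\ 0\le j\le\log_2m\}$, so that $|\Theta|\le m^2$. If $p(V)>0$, considering the heaviest element of $V$ shows that $L\le p(V)<2L$ for some $L\in\Theta$.

For each $L\in\Theta$, put $Z=\{i:p_i\ge2L\}$ and give each $i\notin Z$ a number $n_i=\lfloor mtp_i/L\rfloor$ of tokens. Place the tokens independently and uniformly in an array of $4m$ rows with $t$ cells each. For each row and each choice of $t/2$ of its cells, let $R$ be the union of $Z$ and the owners of the tokens in those cells. If $R$ is consistent, record $(\operatorname{bas}(R),L)$. In total, at most $4m^32^t$ sets are examined.

The list is always a cover. Indeed, a set $V$ with $L\le p(V)<2L$ misses $Z$ and owns fewer than $2mt$ tokens. Some row therefore has $t/2$ cells free of its tokens, and the corresponding $R$ lies in the complement of $V$.

It remains to ensure (5). A fixed $R$ omits each $i\notin Z$ independently with probability $\exp(-\theta n_i)$, where $\theta=-\ln(1-1/(8m))\ge1/(8m)$. Only bases with $\Gamma(S)\cap Z=\emptyset$ can occur. By Proposition 1(b), such a basis occurs with probability

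$$
q_\theta(S)=\exp\big(-\theta\, n(\Gamma(S))\big)\prod_{i\in S\setminus Z}\big(1-\exp(-\theta n_i)\big)
\le2^r\exp\big(-\theta\, n(\Gamma(S))/2\big)\,q_{\theta/2}(S),
$$

where $n(\cdot)$ counts tokens. Since $\sum_Sq_{\theta/2}(S)\le1$, the probability that $R$ has a basis with $n(\Gamma(S))\ge12m(r+2t)$ is at most

$$
2^r\exp\big(-\tfrac34(r+2t)\big)\le2^{-2t}.
$$

As $4m^32^t\le2^{2t-1}$, with probability at least $1/2$ this happens for none of the sets $R$. We check this condition and repeat until it holds. Then every piece $(S,L)$ satisfies

$$
p(\Gamma(S))\le\frac{(n(\Gamma(S))+m)L}{mt}\le(25+12r/t)L.\qquad\square
$$

## 4. New quadratic convex reformulation

We now turn a cover into a single MIQP. The construction combines the disaggregation of Balas (1979), a logarithmic encoding (Vielma & Nemhauser, 2011), and the replacement of a perspective by a quadratic that is tight at one point (Frangioni, Furini, & Gentile, 2016; Wu, Sun, Li, & Zheng, 2017).

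For each piece $(S_j,\ell_j)$ define

$$
\Pi_j=\{(x,y,z)\in\Pi:\ y_i=0\ \ (i\in S_j),\ \ p^Ty\ge\ell_j\}.
$$

Discard the empty sets and number the others $1,\dots,N$. For each $j$, choose an admissible $F_j$ and a minimizer $\zeta_j$ of $F_j$ over $\Pi_j$, and put $\mu_j=F_j(\zeta_j)$. Choose distinct vectors $\chi_j\in\{0,1\}^{\lceil\log_2N\rceil}$. The new reformulation is

$$
\begin{aligned}
(\mathrm R)\quad\min\ &\sum_{j=1}^N\Big[\mu_j\omega_j+\nabla F_j(\zeta_j)^T(\xi_j-\omega_j\zeta_j)+\tfrac12(\xi_j-\omega_j\zeta_j)^T\nabla^2F_j\,(\xi_j-\omega_j\zeta_j)\Big]\\
\text{s.t.}\ &\xi_j\in\omega_j\Pi_j,\quad\omega_j\ge0,\quad j=1,\dots,N,\\
&\sum_j\omega_j=1,\qquad(x,y,z)=\sum_j\xi_j,\qquad y'=\sum_j\omega_j\chi_j,\\
&y\in\{0,1\}^m,\qquad y'\in\{0,1\}^{\lceil\log_2N\rceil}.
\end{aligned}
$$

Here $\xi_j\in\omega_j\Pi_j$ stands for the linear inequalities of $\Pi_j$ with their right-hand sides multiplied by $\omega_j$. Since $\Pi_j$ is a nonempty polytope, $\omega_j=0$ forces $\xi_j=0$. The one-piece cover $(\emptyset,0)$ recovers the reformulation of Wu et al. (2019).

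**Proposition 4.** *For every cover, (R) is a convex MIQP with linear constraints, and the following hold.*

*(a) Its feasible set projects onto that of (P). For each feasible $(x,y)$, the minimum of its objective over the remaining variables is $f(x)+h^Ty$.*

*(b) $\mathrm v(\overline{\mathrm R})=\min_j\mu_j$.*

**Proof.** The objective is convex because $\nabla^2F_j\succeq0$.

(a) A vertex of the cube is not a convex combination of other vertices. A binary $y'$ therefore forces $\omega_j=1$ for one $j$. Then $(x,y,z)=\xi_j\in\Pi_j$, and Taylor's formula shows that the objective equals $F_j(x,y,z)$. By (E), $(x,y)$ is feasible for (P) and this value is at least $f(x)+h^Ty$.

Conversely, let $(x,y)$ be feasible and put $z_k=\max\{0,s_k\}$. By the cover property, $(x,y,z)$ lies in some $\Pi_j$. Setting $\omega_j=1$ gives equality by (E).

(b) If $\omega_j>0$, then $\xi_j/\omega_j\in\Pi_j$, and the gradient term is nonnegative by the optimality of $\zeta_j$. If $\omega_j=0$, the whole $j$th term vanishes. The objective is thus at least $\sum_j\mu_j\omega_j$. The value $\mu_j$ is attained at $\omega_j=1$, $\xi_j=\zeta_j$. □

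**Example 2.** For the cover of Example 1 and $F_j=F^0$, we have $(\mu_1,\mu_2,\mu_3)=(101,101,200)$. The relaxation of (R) gives the optimal value 101. By Proposition 6 below, with $n=1$ and $\eta=1/10$, the best bound of Wu et al. (2019) is at most 60.

## 5. Tightness of the new reformulation

For a multiplier $\lambda\ge0$ of (2), put

$$
p^\lambda_i=\max\{0,(h+D^T\lambda)_i\},\qquad c_\lambda=\sum_i\min\{0,(h+D^T\lambda)_i\}-\lambda^Td,
$$

$$
\Phi_\rho(\lambda)=c_\lambda+\min_{x\in X}\Big\{f(x)+\lambda^TBx+\frac1\rho\,p^\lambda(V(x))\Big\}.
$$

Thus $\Phi_1(\lambda)$ is the Lagrangian bound obtained by dualizing (2) while keeping (1) and (3), including integrality. We can now state the main result.

**Theorem 1.** *Let $\rho>1$, and let $F^*$ be any admissible function, for instance the one selected by the SDP of Wu et al. (2019). Build (R) from a $\rho$-cover for $(g,p)$, taking as $F_j$ whichever of $F^*$ and $F^0$ has the larger minimum over $\Pi_j$. Then (R) is an exact reformulation of (P), and*

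$$
\mathrm v(\overline{\mathrm R})\ge\min_\Pi F^*.
$$

*Moreover, the following hold.*

*(a) For any instance and any rational $\lambda\ge0$, the choice $g(x)=f(x)+\lambda^TBx$, $p=p^\lambda$ gives $\mathrm v(\overline{\mathrm R})\ge\Phi_\rho(\lambda)$.*

*(b) For a fixed-charge instance, with $f_0=\min_Xf$, the choice $g=f$, $p=h$ gives*

$$
\mathrm v(\overline{\mathrm R})-f_0\ge\frac{\mathrm v(\mathrm P)-f_0}{\rho}.
$$

*(c) For a chance-constrained instance $(\mathrm P_\alpha)$, the choice $g=f$, with the weights $p$ of the chance constraint, gives*

$$
\mathrm v(\mathrm P_{\rho\alpha})\le\mathrm v(\overline{\mathrm R})\le\mathrm v(\mathrm P_\alpha).
$$

*In each case one can take $N\le\lceil\rho(m+1)^2(\rho/(\rho-1))^r\rceil$.*

**Proof.** Exactness is Proposition 4(a), and the size bound is Corollary 1. By Proposition 4(b), it suffices to bound each $\mu_j$ from below. Since $\Pi_j\subseteq\Pi$, we have $\mu_j\ge\min_\Pi F^*$. We also have $\mu_j\ge\min_{\Pi_j}F^0$.

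Let $(x,y,z)\in\Pi_j$. For $i\in S_j$, the equation $y_i=0$ implies $A_ix\ge a_i$. Together with (5), this gives

$$
g(x)\ge g(x_{S_j}),\qquad p^Ty\ge\ell_j\ge p(V(x_{S_j}))/\rho.\tag{10}
$$

(a) By (2), $0\le y\le e$ and (10),

$$
F^0\ge g(x)+(h+D^T\lambda)^Ty-\lambda^Td\ge g(x)+p^Ty+c_\lambda\ge\Phi_\rho(\lambda).
$$

(b) The point $x_{S_j}$ is feasible for (P) with $y=\mathbf 1_{V(x_{S_j})}$. By (10) and $f(x_{S_j})\ge f_0$,

$$
F^0-f_0\ge\frac{f(x_{S_j})-f_0+h(V(x_{S_j}))}{\rho}\ge\frac{\mathrm v(\mathrm P)-f_0}{\rho}.
$$

(c) Since $p^Ty\le\alpha$, (10) gives $p(V(x_{S_j}))\le\rho\alpha$. So $x_{S_j}$ is feasible at risk level $\rho\alpha$, and $F^0\ge f(x_{S_j})\ge\mathrm v(\mathrm P_{\rho\alpha})$. The upper bound follows from exactness. □

Once the cover is known, building (R) takes two convex quadratic programs per piece. Corollary 1 and Proposition 3 therefore give the following.

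**Corollary 2.** *Given a rational admissible $F^*$, a reformulation with the guarantees of Theorem 1 can be constructed:*

*(a) for any rational $\rho>1$, with probability at least $1-\delta$, in expected time polynomial in the input size, $\rho$, $\ln(1/\delta)$ and $(\rho/(\rho-1))^r$;*

*(b) for $\rho=r+1$, in deterministic polynomial time and with $N\le m+1$;*

*(c) for $\rho=25+r/(C\log_2(2m))$ with any constant $C>0$, without error and in expected polynomial time.*

In case (a), an unsuccessful run may exclude some feasible solutions. For fixed $r$ and $\rho=1+\epsilon$, the size in (a) is polynomial in the input size, $1/\epsilon$ and $\ln(1/\delta)$.

## 6. Worst-case instances

In this section we show that the earlier bounds have no guarantee like Theorem 1(b), and that the exponential factor in our size bound is needed. Both arguments use the following upper estimate.

**Proposition 5.** *Consider a fixed-charge instance with $h=e$ in which $A$ has $K$ rows. Let $x\in X$, $V\subseteq[m]$ and $0<\eta\le1/(2K)$. Suppose that every row $k$ has $\eta b^k\ge-s_k(x)$ and a direction $\Delta_k$ with $(A\Delta_k)_k=-1$ and $\Delta_k^TQ\Delta_k\le\varepsilon$. Then there is a point $(x,\bar y,\bar z)\in\Pi$, with $\bar y\ge\mathbf 1_V$ and $\bar y_i=0$ outside $V\cup V(x)$, such that every admissible $F$ satisfies*

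$$
F(x,\bar y,\bar z)\le f(x)+|V|+K\eta+\frac{2\varepsilon}{\eta}\|s(x)\|^2.
$$

**Proof.** Suppose that $y$ is binary and that each row has either $z_k=s_k$, or $z_k=0$ and $y_{i(k)}=1$. Then the sum in (4) vanishes, whether or not the point lies in $\Pi$. We average points of this kind.

For each row with $s_k(x)<0$, put $T_k=-s_k(x)(1-\eta)/\eta$ and give weight $\eta$ to each of two points:

- the point $x-T_k\Delta_k$, with $y=\mathbf 1_V$ and $z$ equal to its slack vector;
- the point $x+T_k\Delta_k$, with $y=\mathbf 1_{V\cup\{i(k)\}}$ and $z$ equal to its slack vector except that $z_k=0$.

Give the remaining weight to $(x,\mathbf 1_V,s(x))$.

The average has the form $(x,\bar y,\bar z)$, with $\bar y$ as stated. For a violated row,

$$
\bar z_k-s_k(x)=\eta\,(T_k-s_k(x))=-s_k(x),\qquad\bar y_{i(k)}\ge\eta.
$$

For every other row, $\bar z_k=s_k(x)\ge0$. So the average lies in $\Pi$. By convexity, $F(x,\bar y,\bar z)$ is at most the average of $F^0$. That average equals $f(x)+e^T\bar y+2\eta\sum_kT_k^2\,\Delta_k^TQ\Delta_k$, with the sum over the violated rows. Since $e^T\bar y\le|V|+K\eta$ and $T_k\le|s_k(x)|/\eta$, the estimate follows. □

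### 6.1. Gap of the earlier relaxations

The *hull relaxation of order $k$* replaces $x^TQx$ by $\langle Q,W\rangle$ in $(\overline{\mathrm P})$. For every $I\subseteq[m]$ with $|I|=k$, it requires

$$
(x,W,y_I)\in\operatorname{conv}\{(x,W,y_I):x\in X,\ W\succeq xx^T,\ y_I\text{ binary},\ (1)\text{ holds for }i\in I\}.
$$

**Proposition 6.** *For $n\ge1$ and rational $0<\eta\le1/(2n+2)$, there is a single-row fixed-charge instance with $m=n+1$, $f_0=0$ and $\mathrm v(\mathrm P)\ge1$ such that:*

*(a) $\min_\Pi F\le3(n+1)\eta$ for every admissible $F$;*

*(b) the hull relaxation of order $n$ has value at most $(2n^3+n+1)\eta$.*

**Proof.** Take the on–off constraints $x_i\ge1$ for $i\le n$ and $-e^Tx\ge1$. Put $b_i=1/\eta$, $h=e$, $f=\eta^2\|x\|^2$ and $X=\{x:Ax\ge(1-1/\eta)e\}$. The $n+1$ constraints are jointly inconsistent, so $\mathrm v(\mathrm P)\ge1$.

Part (a) is Proposition 5 with $x=0$, $V=\emptyset$, $\varepsilon=\eta^2$ and signed unit vectors $\Delta_k$.

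For (b), take $x=0$, $y=\eta e$, and let $W$ be $2n^2/\eta$ times the identity. For $|I|=n$, let $x^I$ satisfy the constraints in $I$ with equality, so that $\|x^I\|^2\le2n^2$. Give weight $1-\eta$ to $x^I$ with $y_I=0$, and weight $\eta$ to $-(1-\eta)x^I/\eta$ with $y_I=e$. Both points lie in $X$ and satisfy (1) on $I$. Their mean is $(0,\eta e)$, and their second moment is $(1-\eta)x^I(x^I)^T/\eta\preceq W$. Hence $(x,W,y)$ is feasible, and it has the stated value. □

Both bounds tend to zero with $\eta$. By the theorem of Wu et al. (2019), part (a) also bounds the perspective relaxation. The point in (b) is feasible for the SDP of Cepeda et al. (2024) as well, since in both support points $y_i=1$ only for violated constraints.

### 6.2. Size of the new reformulation

**Theorem 2.** *Let $\rho>1$ and $r\ge2$. In each of the following cases there is a fixed-charge instance of rank $r$, with $f_0=0$ and $m=\lceil2n(n+1)/\gamma\rceil$, on which every reformulation (R) with $\mathrm v(\overline{\mathrm R})\ge\mathrm v(\mathrm P)/\rho$ has*

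$$
N\ge\frac12\Big(\frac{\rho}{\rho-1}\Big)^{\kappa}:
$$

*(a) each $A_i$ has two rows, $n=r$ and $\kappa=r$;*

*(b) each $A_i$ has one row, $r$ is even, $n=r+1$ and $\kappa=r/2+1$.*

*This holds for all weights $p\ge0$, all covers and all admissible functions $F_j$.*

**Proof.** Write $x=(x_0,\dots,x_{n-1})$ and define

$$
\psi_x(t)=t^{n-1}+\sum_{j=1}^{n-1}x_jt^{j-1},\qquad f(x)=mn^2x_0^2+\varepsilon\sum_{j\ge1}x_j^2,\qquad h=e.
$$

In case (a), the $i$th on–off constraint is $-x_0\le\psi_x(i)\le x_0$. In case (b) it is $\psi_x(i)\le x_0$, and the inequalities $\psi_x(i)\ge0$ belong to $X$. The rank is $r$ in both cases; in (b), $x_0$ and $x_1$ enter the on–off constraints only through their difference.

For each $S$ with $|S|<\kappa$, define $x^S$ by $x_0=0$ and

$$
\psi_{x^S}(t)=t^{n-1-|S|}\prod_{i\in S}(t-i)\ \text{ in (a)},\qquad
\psi_{x^S}(t)=t^{n-1-2|S|}\prod_{i\in S}(t-i)^2\ \text{ in (b)}.
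$$

This point satisfies the constraints in $S$. The point $\hat x=(m^{n-1},0,\dots,0)$ satisfies all $m$ constraints. Choose the box in $X$ to contain $\hat x$ and all $x^S$. Since $x^\emptyset=0$, we have $f_0=0$.

Put $\eta=1/(4K)$, where $K$ is the number of rows of $A$. Take $b\ge0$ so large that $\eta b^k\ge-s_k$ on the box. Then take $\varepsilon>0$ so small that

$$
f(x^S)+\frac{2\varepsilon}{\eta}\|s(x^S)\|^2\le\frac14\qquad\text{whenever }|S|<\kappa.\tag{11}
$$

Proposition 5 applies at each $x^S$, with $\Delta_k$ a signed unit vector in the coordinate $x_1$.

If $x\in X$ satisfies $n$ of the constraints, then $|\psi_x|\le x_0$ at $n$ distinct integers. Lagrange's formula for the leading coefficient gives $1\le nx_0$, so $f(x)\ge m$. Any other $x$ violates at least $m-n+1$ constraints. Hence $\mathrm v(\mathrm P)\ge m-n+1$.

Let $L=\lfloor(m-n+1)/\rho\rfloor-1$. Then $1-L/m\le\gamma+(n+1)/m\le\gamma(1+1/(2n))$. Since $\kappa\le n$,

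$$
(1-L/m)^\kappa\le2\gamma^\kappa.\tag{12}
$$

If $L<0$, then (12) and $N\ge1$ prove the claim. Assume that $L\ge0$.

For each $V$ with $|V|=L$, the point $(\hat x,\mathbf 1_V)$ is feasible. So $V$ is covered by a piece $(S_j,\ell_j)$ with $\Pi_j\ne\emptyset$. Suppose that $|S_j|<\kappa$, and apply Proposition 5 to $x^{S_j}$ and $V$. The resulting $\bar y$ vanishes on $S_j$ and satisfies $p^T\bar y\ge p(V)\ge\ell_j$, so the point lies in $\Pi_j$. By (11),

$$
\mu_j\le L+\tfrac12<\mathrm v(\mathrm P)/\rho,
$$

which contradicts Proposition 4(b) and the assumed bound.

Every $L$-subset of $[m]$ is therefore disjoint from some $S_j$ with $|S_j|\ge\kappa$. One such $S_j$ is disjoint from a fraction at most $(1-L/m)^\kappa$ of the $L$-subsets. By (12), $N\ge\gamma^{-\kappa}/2$. □

For fixed $\rho$, the bounds of Theorems 1 and 2(a) differ on these instances by a factor $O(r^4)$. The lower bound holds even if the SDP of Wu et al. (2019) is solved anew for every piece.

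## 7. Conclusions

We have extended the reformulation of Wu et al. (2019) to a family of exact convex MIQPs whose bounds are never weaker. On fixed-charge instances with $\min_Xf=0$, where the earlier ratio is unbounded, the family attains any prescribed ratio $\rho>1$. It also gives guarantees in terms of the risk level for a chance constraint, and in terms of the Lagrangian bound for general side constraints. Within this family, and with two rows allowed per binary variable, the worst-case size grows exponentially in the rank with base exactly $\rho/(\rho-1)$.

Two questions remain open. For single-row constraints we have only placed the exponent between $r/2+1$ and $r$. We also do not know whether covers of the optimal size can be constructed efficiently without error. Our results are theoretical, and we have not tested the reformulation in an MIQP solver.
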